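# Optimal simultaneous approximation of weighted empirical and quantile processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Csörgő, Csörgő, Horváth and Mason approximated the weighted uniform empirical and quantile processes by a single sequence of Brownian bridges, and Mason and van Zwet gave the dual construction. Each construction charges essentially the whole Bahadur–Kiefer distance between the two processes to one of them. We construct Brownian bridges that divide this distance in any prescribed proportion, both in the centre and in the tails, and the resulting bounds are asymptotically best possible. For two weight functions of at least logarithmic growth, which satisfy monotonicity conditions and have a ratio bounded above or below, an integral test on their sum decides whether simultaneous approximation is possible. The least possible almost sure constant for the larger of the two uniform errors is $2^{-5/4}$, half that of the earlier constructions. We also find the exact rate and constants at the boundary exponent $\nu=1/4$.

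*Key words and phrases.* Weighted approximation, empirical process, quantile process, Bahadur–Kiefer process, coupling, integral test.

## 0. Introduction

Take independent random variables $U_1,U_2,\dots$, uniform on $(0,1)$. Write $U_{1,n}\le\dots\le U_{n,n}$ for the ordered values of the first $n$, and $G_n$ for their right-continuous empirical distribution function. Put $U_n(s)=U_{\lceil ns\rceil,n}$ for $0<s\le1$ and $U_n(0)=U_{1,n}$. We study
$$\alpha_n(s)=n^{1/2}(G_n(s)-s),\qquad u_n(s)=n^{1/2}(s-U_n(s)),\qquad 0\le s\le1 .$$
Let $\|\cdot\|$ be the supremum norm. For fixed $\lambda>0$ let
$$\|f\|_{n,\nu}=\sup_{\lambda/n\le s\le1-\lambda/n}n^\nu|f(s)|/(s(1-s))^{1/2-\nu}.$$

M. Csörgő, S. Csörgő, Horváth and Mason (1986), cited below as CsCsHM, refined the approximations of Komlós, Major and Tusnády (1975) and M. Csörgő and Révész (1978). They constructed the sample together with Brownian bridges $B_n$ such that, with absolute constants,
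$$P\Big\{\sup_{0\le s\le d/n}n^{1/2}|u_n(s)-B_n(s)|\ge a_0\log d+x\Big\}\le b_0e^{-c_0x}\tag{0.1}$$
for $n_0\le d\le n$ and $0\le x\le d^{1/2}$, and likewise on $[1-d/n,1]$. Their main consequence concerns both processes at once:
$$\|u_n-B_n\|_{n,\nu}=O_P(1)\quad(0\le\nu<\tfrac12),\qquad \|\alpha_n-B_n\|_{n,\nu}=O_P(1)\quad(0\le\nu<\tfrac14).\tag{0.2}$$
At the boundary they obtained $\|\alpha_n-B_n\|_{n,1/4}=O_P(\log n)$.

Mason and van Zwet (1987) constructed other bridges, for which
$$P\Big\{\sup_{0\le s\le d/n}n^{1/2}|\alpha_n(s)-B_n(s)|> a_0\log d+x\Big\}\le b_0e^{-c_0x}\tag{0.3}$$
for $1\le d\le n$ and $x\ge0$, and likewise on $[1-d/n,1]$. This gives (0.2) with the two processes interchanged. Later developments include the theory in M. Csörgő and Horváth (1993), the exponential inequality of Mason (2001), and the results for increments of Necir (2026), which retain the two ranges of $\nu$ in (0.2).

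One bridge cannot be very close to both processes. Kiefer (1970) proved that, with $\ell_n=n^{-1/4}(\log n)^{1/2}(\log\log n)^{1/4}$,
$$\limsup_{n\to\infty}\|\alpha_n-u_n\|/\ell_n=2^{-1/4}\quad\text{a.s.}\tag{0.4}$$
See also Deheuvels and Mason (1990), Einmahl (1996) and, for the tails, Einmahl and Mason (1988). In both constructions above, one process bears this entire distance, as in (2.6) of CsCsHM. The triangle inequality, however, restricts only the *sum* of the two errors. We determine how this sum can be shared. As far as we know, this has not been done before.

Throughout we write
$$D=ns(1-s),\qquad \kappa_n(s)=\big(n^{1/2}|\alpha_n(s)|\log D\big)^{1/2},\qquad \varepsilon(t)=t^{1/4}(\log t)^{2/5}.$$
In Section 2 we construct, for every $\theta\in[0,1]$, Brownian bridges such that
$$n^{1/2}|\alpha_n(s)-B_n(s)|\le\theta\kappa_n(s)+a\varepsilon(D),\qquad n^{1/2}|u_n(s)-B_n(s)|\le(1-\theta)\kappa_n(s)+a\varepsilon(D)$$
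for all $s$ with $D\ge d$, outside an event of probability at most $b\exp(-c(\log d)^{1/10})$. We also show that $n^{1/2}|\alpha_n-u_n|$ reaches $\kappa_n(s)-a\varepsilon(D)$ near every such $s$, so the leading terms cannot be lowered. The full theorem allows $\theta$ to vary with $D$, and has the two earlier constructions as extreme cases.

Section 3 turns this into an integral test for pairs of weights, under the regularity conditions listed there. In Section 4 we replace the bound $O_P(\log n)$ at $\nu=1/4$ by exact asymptotics. There we also construct bridges with
$$\limsup_{n\to\infty}\max\{\|\alpha_n-B_n\|,\|u_n-B_n\|\}/\ell_n=2^{-5/4}\quad\text{a.s.},\tag{0.5}$$
which is optimal by (0.4).

The new ingredient is the coupling of two Brownian bridges in Section 1. It borrows three familiar devices: the displacement interpolation of McCann (1997), the alternating chains of the Schröder–Bernstein argument, and the overlapping cosine windows of local Fourier analysis [cf. Coifman and Meyer (1991)]. The inequalities (0.1) and (0.3) are used as they stand, and we make no claim about their constants.

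## 1. A construction of a Brownian bridge between a given bridge and its random translate

In this section $n$ is fixed. A *bridge* is a process $Z(t)=n^{1/2}B(t/n)$, $0\le t\le n$, where $B$ is a Brownian bridge. We put $D(t)=t(n-t)/n$. The letter $C$ stands for absolute constants, and $d_0$ is a sufficiently large absolute constant.

For $d=n2^{-m}$, $m\ge2$, we call $J=[d,2d]$ and $J=[n-2d,n-d]$ the *ranges of size $d$*. Correspondingly we set $J^*=[0,4d]$ or $J^*=[n-4d,n]$. The ranges cover $(0,n)$, and $d/2\le D(t)\le2d$ on $J$. For $d\ge d_0$ let
$$\Lambda=\log d,\qquad h_*=d^{1/2}\Lambda^{1/20}.$$
A statement about $J$ holds *with high probability* if it fails with probability at most $C\exp(-\Lambda^{1/10}/C)$.

Every bridge satisfies, with high probability,
$$|Z(t)|\le h_*,\qquad |Z(t)-Z(t')|\le C\{(|t-t'|+1)\Lambda\}^{1/2}\qquad(t,t'\in J^*).\tag{1.1}$$
To see this, write $Z(t)=W(t)-tW(n)/n$ with a Wiener process $W$. The first bound follows from the reflection principle. For the second, apply the normal tail bound to the $O(d^2)$ pairs from a grid of unit mesh, and the reflection principle between neighbouring grid points.

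Let $\Theta$ be the class of functions $\theta:(0,\infty)\to[0,1]$ with $|\theta(t)-\theta(t')|\le2|\log(t/t')|$.

**THEOREM 1.1.** *Let $\theta\in\Theta$ and $\sigma\in\{-1,1\}$. There is a pair of bridges $(Z,Z')$ with the following property. For each range $J$ of size $d\ge d_0$, with high probability, for all $t\in J$,*
$$|Z'(t)-Z(t)|\le\theta(D(t))\big\{(|Z(t)|\Lambda)^{1/2}+C\varepsilon(d)\big\},\tag{1.2}$$
$$|Z'(t)-Z(t-\sigma Z(t))|\le\big(1-\theta(D(t))\big)(|Z(t)|\Lambda)^{1/2}+C\varepsilon(d).\tag{1.3}$$

The average $(1-\theta)Z+\theta Z(\cdot-h)$ lies at the right distances from $Z$ and $Z(\cdot-h)$, but it oscillates too little to be a bridge. We shall arrange that each local Fourier coefficient of $Z'$ is either nearly such an average of the coefficient of $Z$, or nearly satisfies the adjoint relation. Both alternatives give the same bounds, and a suitable mixture of them has exactly the right distribution. This requires two lemmas.

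Let $\mu$ be the law with density $f(r)=re^{-r^2/2}$, $r>0$.

**LEMMA 1.1.** *For every $\tau\in[0,1]$ there are random variables $\rho,\rho'$, each with law $\mu$, such that*
$$|\min(\rho,\rho')-\tau\max(\rho,\rho')|\le2(1-\tau).$$
*Their joint law depends measurably on $\tau$.*

PROOF. For $\tau=1$ take $\rho=\rho'$. Let $\tau<1$, and let $R=(2\log2)^{1/2}<2$ be the median of $\mu$. Let $\xi:(R,\infty)\to(0,R)$ be the increasing map that preserves $\mu$, so that $f(\xi(r))\xi'(r)=f(r)$. Put
$$\eta(r)=\tau r+(1-\tau)\xi(r).$$
The concavity of $\log f$ and the inequality between arithmetic and geometric means give
$$f(\eta(r))\eta'(r)\ge f(r)^\tau f(\xi(r))^{1-\tau}\xi'(r)^{1-\tau}=f(r).\tag{1.4}$$

For a finite measure $m$, let $Km$ be the image under $\eta$ of the restriction of $m$ to $(R,\infty)$. By (1.4), $K\mu\le\mu$, and hence $\mu\ge K\mu\ge K^2\mu\ge\cdots$. Since $r-\eta(r)$ is bounded below by a positive number on $(R,\infty)$, the mass of $K^i\mu$ tends to zero. Thus
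$$m=\sum_{i\ge0}\big(K^{2i}\mu-K^{2i+1}\mu\big)$$
is a nonnegative measure satisfying $m+Km=\mu$.

Let the law of $(\rho,\rho')$ be the sum of three measures: the images of $m|_{(R,\infty)}$ under $r\mapsto(r,\eta(r))$ and under $r\mapsto(\eta(r),r)$, and the image of $m|_{(0,R]}$ under $r\mapsto(r,r)$. Both marginals equal $m+Km=\mu$. In all three cases $\min(\rho,\rho')-\tau\max(\rho,\rho')$ lies in $[0,(1-\tau)R]$. Measurability in $\tau$ follows from the formula for $m$. ∎

A complex random variable is called *standard* if its real and imaginary parts are independent $N(0,1)$.

**LEMMA 1.2.** *Let $\theta\in[0,1]$ and $S\in\mathbb C$ with $|S|=1$. There are standard complex variables $x,y$, with joint law measurable in $(\theta,S)$, such that, with $\zeta=\max(|x|,|y|)+2$,*
$$|y-x|\le\theta|1-S|\zeta,\qquad |y-Sx|\le(1-\theta)|1-S|\zeta.\tag{1.5}$$

PROOF. Write $T=1-\theta+\theta S=\tau e^{i\gamma}$ with $0\le\tau\le1$, taking $\gamma=0$ if $T=0$. Then
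$$1-\tau\le|1-T|=\theta|1-S|,\qquad 1-\tau\le|S-T|=(1-\theta)|1-S|.$$
Take $(\rho,\rho')$ from Lemma 1.1 and an independent uniform angle $\Phi$. Set $x=\rho e^{i\Phi}$ and $y=\rho'e^{i(\Phi+\gamma)}$. Both are standard.

If $\rho'\le\rho$, then $|y-Tx|\le2(1-\tau)$, and (1.5) follows from the last display. If $\rho'>\rho$, then $|x-\bar Ty|\le2(1-\tau)$. In this case (1.5) follows from the same display together with
$$|1-\bar T|=\theta|1-S|,\qquad |1-S\bar T|=(1-\theta)|1-S|.\qquad ∎$$

PROOF OF THEOREM 1.1. *Step 1: Windows.* For a range $J$ of size $d\ge d_0$ with left endpoint $t_0$, put
$$M=\lceil d^{1/2}\Lambda^{-1/3}\rceil,\qquad H=d/M,\qquad N=\lceil\Lambda^{2/3}\rceil,\qquad t_j=t_0+jH\quad(0\le j\le M).$$
Write $\varepsilon=\varepsilon(d)$. Then $H$ is of order $d^{1/2}\Lambda^{1/3}$, $h_*=o(H)$, and
$$(h_*N)^{1/2}+h_*(\Lambda/H)^{1/2}+(H\Lambda/N)^{1/2}+d^{1/8}\Lambda^2\le C\varepsilon.\tag{1.6}$$

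Let $\omega_k=(k+\frac12)\pi/H$ for $k\ge0$. The functions $H^{-1/2}\cos\omega_ku$ and $H^{-1/2}\sin\omega_ku$ form an orthonormal basis of $L^2(-H,H)$. Parseval's identity for the indicator of an interval gives
$$\sum_{k\ge0}\frac{|1-e^{-i\omega_kh}|^2}{H\omega_k^2}=|h|\qquad(|h|\le2H).\tag{1.7}$$

Let $\chi(u)=\cos\omega_0u$ for $|u|\le H$ and $\chi(u)=0$ otherwise. Then $\sum_j\chi(t-t_j)^2=1$ on $J$. Define
$$g_k(u)=H^{-1/2}\int_{-\infty}^u\chi(v)e^{i\omega_kv}\,dv .$$
We have $|g_k'|\le H^{-1/2}$. By orthogonality, $g_k(u)=0$ when $k\ge1$ and $|u|\ge H$.

If $F$ has compact support and total variation $\operatorname{Var}F$, then $|\int_{-\infty}^uF(v)e^{i\omega v}dv|\le2\operatorname{Var}F/\omega$. Now $\operatorname{Var}\chi'=2\pi/H$, and therefore $\operatorname{Var}(\chi(\cdot-h)-\chi)\le2\pi|h|/H$. Apply the bound to $\chi'$, after integrating $g_k$ by parts, and to $\chi(\cdot-h)-\chi$. For $k\ge1$ and all real $u,h$ this gives
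$$|g_k(u)|\le\frac{\chi(u)}{H^{1/2}\omega_k}+\frac{CH^{1/2}}{k^2}\le\frac{CH^{1/2}}k,\tag{1.8}$$
$$|g_k(u-h)-e^{-i\omega_kh}g_k(u)|\le\frac{C|h|}{kH^{1/2}}.\tag{1.9}$$

*Step 2: The coupling.* Take independent Wiener processes $X_0,\dots,X_M$ and set
$$dW(t)=\sum_{j=0}^M\chi(t-t_j)\,dX_j(t),\qquad t\in J.$$
Do this independently on all ranges of size at least $d_0$, and use independent Wiener increments on the rest of $[0,n]$. Then $W$ is a Wiener process, and $Z(t)=W(t)-tW(n)/n$ is a bridge.

For $1\le j\le M-1$ and $k\ge0$, the variables
$$x_{jk}=H^{-1/2}\int_{-H}^He^{-i\omega_kv}\,dX_j(t_j+v)$$
are independent and standard. The contribution of $X_j$ to $W(t)$ is $\sum_{k\ge0}\operatorname{Re}\big(x_{jk}g_k(t-t_j)\big)$.

Let $\sum'$ denote summation over $1\le j\le M-1$ and $1\le k\le N$, in all the ranges considered. Define $Z^\circ$ by
$$Z(t)=Z^\circ(t)+{\sum}'\operatorname{Re}\big(x_{jk}g_k(t-t_j)\big).\tag{1.10}$$
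Each term of this sum vanishes outside the interior of its own range. In particular, $W(n)$ does not involve the coefficients in $\sum'$. Hence $Z^\circ$ is independent of these coefficients.

Put
$$h_j=\sigma Z^\circ(t_j),\qquad S_{jk}=e^{-i\omega_kh_j},\qquad \theta_j=\min_{|t-t_j|\le H}\theta(D(t)).$$
We now realize the coefficients in $\sum'$ jointly with a second array $(y_{jk})$. Given $Z^\circ$, let the pairs $(x_{jk},y_{jk})$ be independent, with the laws that Lemma 1.2 provides for $(\theta_j,S_{jk})$. Each of the two arrays then consists of independent standard variables and is independent of $Z^\circ$. Consequently
$$Z'(t)=Z^\circ(t)+{\sum}'\operatorname{Re}\big(x_{jk}g_k(t-t_j)\big)+{\sum}'\operatorname{Re}\big((y_{jk}-x_{jk})g_k(t-t_j)\big),$$
which is (1.10) with $y$ in place of $x$, is a bridge. It agrees with $Z$ at the endpoints of all ranges.

*Step 3: A good event.* Fix $J$. Let $\zeta_{jk}=\max(|x_{jk}|,|y_{jk}|)+2$, and omit all terms with $j=0$ or $j=M$. We claim that the following hold with high probability.

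(i) Both $Z$ and $Z'$ satisfy (1.1).

(ii) For $0\le j<M$,
$$\Big(\sum_{i=j}^{j+1}\sum_{k=1}^N\zeta_{ik}^2\Big)^{1/2}\le\Lambda^{1/2}+CN^{1/2}.$$

(iii) $|Z^\circ(t)-Z^\circ(t')|\le C\varepsilon$ whenever $t,t'\in[t_1,t_{M-1}]$ and $|t-t'|\le h_*$.

(iv) For each endpoint $q$ of $J$, the oscillations of $Z$ and $Z'$ on $[q-3H,q+3H]$ are at most $\varepsilon$.

We have already seen (i). Property (iv) follows from the reflection principle, because $\varepsilon^2/H\ge\Lambda^{7/15}$.

For (ii), select either $x_{ik}$ or $y_{ik}$ from each of the at most $2N$ pairs. There are at most $4^N$ selections, and each is a standard normal vector of real dimension at most $4N$. The norm of such a vector exceeds $2N^{1/2}+r$ with probability at most $e^{-r^2/2}$. Take $r^2=\Lambda+6N$. The probability that this happens for some $j$ and some selection is at most
$$M4^Nd^{-1/2}e^{-3N}\le e^{-N}.$$
This proves (ii).

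By (ii), (1.8) and the Cauchy–Schwarz inequality, on $J$ we have
$$|Z-Z^\circ|\le C(H\Lambda)^{1/2},\qquad\Big|\frac{d}{dt}(Z-Z^\circ)\Big|\le C(N\Lambda/H)^{1/2}\le1.\tag{1.11}$$

For (iii), let $t,t'\in[t_1,t_{M-1}]$ with $|t-t'|\le h_*+2$. Then
$$Z^\circ(t)-Z^\circ(t')=\sum_j\ \sum_{k=0\text{ or }k>N}\operatorname{Re}\big(x_{jk}\{g_k(t-t_j)-g_k(t'-t_j)\}\big)-(t-t')W(n)/n,$$
where at most three values of $j$ contribute. This is a centred normal variable. By $|g_0'|\le H^{-1/2}$ and (1.8), its standard deviation is at most $C\{h_*H^{-1/2}+(H/N)^{1/2}\}$. A union bound and (1.6) give (iii) for all pairs from a grid of unit mesh, with failure probability at most $C/d$. Property (i) and (1.11) extend it to all pairs.

*Step 4: Proof of (1.2).* We work on the good event. By (i) and (1.11), whenever $t\in J$ and $|t-t_i|\le2H$,
$$|h_i-\sigma Z(t)|\le C(H\Lambda)^{1/2},\qquad |h_i|\le2h_*.\tag{1.12}$$
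For $t\in[t_j,t_{j+1}]$ put
$$\Gamma(t)=\sum_{i=j}^{j+1}\sum_{k=1}^N|1-S_{ik}|\,|g_k(t-t_i)|\,\zeta_{ik}.$$
We bound the Euclidean norm of the coefficients of the $\zeta_{ik}$ using (1.8). For the first term of (1.8) we use (1.7), and for the second we use $|1-S_{ik}|\le\omega_k|h_i|$. The norm is at most
$$\Big(\sum_{i=j}^{j+1}\chi(t-t_i)^2|h_i|\Big)^{1/2}+Ch_*H^{-1/2}\le|Z(t)|^{1/2}+C(H\Lambda)^{1/4}+Ch_*H^{-1/2}.$$
By the Cauchy–Schwarz inequality, (ii) and (1.6),
$$\Gamma(t)\le(|Z(t)|\Lambda)^{1/2}+C\varepsilon.\tag{1.13}$$
For $i=j,j+1$, the definitions of $\theta_i$ and $\Theta$ give
$$\theta(D(t))-CH/d\le\theta_i\le\theta(D(t)).\tag{1.14}$$
Hence (1.5) yields $|Z'(t)-Z(t)|\le\theta(D(t))\Gamma(t)$. This proves (1.2).

*Step 5: Proof of (1.3).* Put $h=\sigma Z(t)$, so that $|h|\le h_*\le H$. If $t$ is within $2H$ of an endpoint $q$ of $J$, then (1.3) follows from (iv) and $Z'(q)=Z(q)$.

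Otherwise both $t$ and $t-h$ lie in $[t_1,t_{M-1}]$, and
$$\begin{aligned}Z'(t)-Z(t-h)={}&\sum_{i,k}\operatorname{Re}\big((y_{ik}-S_{ik}x_{ik})g_k(t-t_i)\big)\\&+\sum_{i,k}\operatorname{Re}\big(x_{ik}\{S_{ik}g_k(t-t_i)-g_k(t-t_i-h)\}\big)+Z^\circ(t)-Z^\circ(t-h).\end{aligned}$$
Here $1\le k\le N$, and $i$ runs over the at most four indices with $|t-t_i|<2H$.

By (1.5) and (1.14), the modulus of the first sum is at most $\{1-\theta(D(t))+CH/d\}\Gamma(t)$.

By (1.9), (1.12) and $|g_k'|\le H^{-1/2}$, the expression in braces in the second sum has modulus at most
$$\frac{C|h_i|}{kH^{1/2}}+\frac{|h-h_i|}{H^{1/2}}\le\frac{Ch_*}{kH^{1/2}}+C\Lambda^{1/2}.$$
By (ii) and (1.6), the modulus of the second sum is therefore at most
$$C\Lambda^{1/2}\{h_*H^{-1/2}+(N\Lambda)^{1/2}\}\le C\varepsilon.$$

The increment of $Z^\circ$ is covered by (iii). Together with (1.13), these bounds prove (1.3). ∎

## 2. Simultaneous approximation of the uniform empirical and quantile processes

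In the next two theorems $a,b,c$ are positive absolute constants, and
$$p(d)=b\exp(-c(\log d)^{1/10}).$$
Our main result is the following.

**THEOREM 2.1.** *For every $\theta\in\Theta$ one can construct independent uniform variables $U_1,U_2,\dots$ and Brownian bridges $B_1,B_2,\dots$ with the following property. For all $n$ and $d\ge3$, outside an event of probability at most $p(d)$, we have for all $s$ with $D=ns(1-s)\ge d$*
$$n^{1/2}|\alpha_n(s)-B_n(s)|\le\theta(D)\{\kappa_n(s)+a\varepsilon(D)\}+a\log D,\tag{2.1}$$
$$n^{1/2}|u_n(s)-B_n(s)|\le(1-\theta(D))\kappa_n(s)+a\varepsilon(D).\tag{2.2}$$
*There is a second construction for which the same holds with $\alpha_n$ and $u_n$ interchanged on the left-hand sides.*

REMARK 2.1. For $\theta\equiv0$ the coupling of Section 1 gives $Z'=Z$. The first construction below is then that of Mason and van Zwet, and the second is that of CsCsHM.

The converse is a local, quantitative form of Kiefer's lower bound. It concerns the sample alone, and so it holds on every probability space.

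**THEOREM 2.2.** *For all $n$ and $d\ge3$, outside an event of probability at most $p(d)$, we have for all $s$ with $D\ge d$*
$$\sup\big\{n^{1/2}|\alpha_n(s')-u_n(s')|:\ |s'-s|\le s(1-s)(\log D)^{-2}\big\}\ge\kappa_n(s)-a\varepsilon(D).\tag{2.3}$$

For the proofs put $A(t)=n^{1/2}\alpha_n(t/n)$ and $V(t)=n^{1/2}u_n(t/n)$. We treat two cases together.

In *Case 1*, $Z$ is the rescaled bridge of (0.3) and $(X,Y,\sigma)=(A,V,1)$. In *Case 2*, $Z$ is the rescaled bridge of (0.1) and $(X,Y,\sigma)=(V,A,-1)$.

**LEMMA 2.1.** *In either case, for each range $J$ of size $d\ge d_0$, with high probability, for all $t\in J$,*
$$|X(t)-Z(t)|\le C\Lambda,\qquad|Y(t)-Z(t)|\le Cd^{1/4}\Lambda,\qquad|Y(t)-Z(t-\sigma Z(t))|\le Cd^{1/8}\Lambda.\tag{2.4}$$

PROOF. Apply (0.3) or (0.1) with $4d$ in place of $d$ and $x=\Lambda/c_0$. With high probability, (1.1) holds, and $|X-Z|\le C\Lambda$ and $|X|\le2h_*$ on $J^*$. We show that then
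$$|Y(t)|\le3h_*,\qquad|Y(t)-Z(t-\sigma Y(t))|\le C\Lambda\qquad(t\in J).\tag{2.5}$$

In Case 1, the function $nG_n(v/n)=v+A(v)$ is below $t$ at $v=t-3h_*$ and above $t$ at $v=t+3h_*$. Thus $v_t=nU_n(t/n)=t-V(t)$ lies within $3h_*$ of $t$. Moreover $A(v_t)=\lceil t\rceil-v_t$, which differs from $V(t)$ by at most 1. This gives (2.5).

In Case 2, the same argument applied to $nU_n(v/n)=v-V(v)$ shows that $k=nG_n(t/n)=t+A(t)$ lies within $3h_*$ of $t$. From $U_{k,n}\le t/n<U_{k+1,n}$ we get
$$V(k+1)-1<A(t)\le V(k).$$
Both $V(k)$ and $V(k+1)$ are within $C\Lambda$ of $Z(k)$, so (2.5) holds again.

Now (2.5) and (1.1) give the second bound in (2.4). That bound and (1.1) allow us to replace $Y(t)$ by $Z(t)$ in the argument of $Z$ in (2.5), at a cost of at most $Cd^{1/8}\Lambda$. ∎

Since $|\log D(t)-\Lambda|\le\log2$, it follows from (1.1) and (2.4) that in both cases
$$\big|(|Z(t)|\Lambda)^{1/2}-\kappa_n(t/n)\big|\le C\varepsilon(d),\qquad t\in J.\tag{2.6}$$

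PROOF OF THEOREM 2.1. Start from the space of (0.3) for the first construction, and from that of (0.1) for the second. For each $n$, use an independent auxiliary variable to draw $Z'$ from its conditional law given $Z$ in Theorem 1.1. Put $B_n(s)=n^{-1/2}Z'(ns)$.

Combining (1.2), (1.3), (2.4) and (2.6), we obtain the required inequalities with high probability on each range of size at least $d_0$.

A point with $D\ge d$ lies in a range of size at least $d/2$. There are two ranges of each size, and the sizes form a geometric sequence. The exceptional probabilities therefore sum to at most $p(d)$, for suitable $b$ and $c$. For $d<2d_0$ the assertion is vacuous if $b$ is large. ∎

PROOF OF THEOREM 2.2. Work in Case 1. Divide a range $J$ of size $d\ge d_0$ into $\lceil\Lambda^3\rceil$ equal cells. Let $I=[q,q+\delta]$ be one of them, and put $h=Z(q)$.

On the event (1.1), $|Z(t)-h|\le Cd^{1/2}/\Lambda$ throughout $I$. Hence (1.1), (2.4) and (2.6) give, for $t\in I$,
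$$|A(t)-V(t)|\ge|Z(t)-Z(t-h)|-C\varepsilon(d),\qquad\kappa_n(t/n)\le(|h|\Lambda)^{1/2}+C\varepsilon(d).\tag{2.7}$$

Condition on $Z(q)=h$, where $0<|h|\le h_*$. Then
$$Z(q+v)=h+\tilde W(v)-v\,\frac{\tilde W(n-q)+h}{n-q},\qquad0\le v\le n-q,$$
for a Wiener process $\tilde W$. We have $n-q\ge d$. Thus, outside an event of probability $2/d$, the last term changes by at most $C\Lambda$ over any interval of length $|h|$.

The cell contains $m=\lfloor d^{1/2}\Lambda^{-4}\rfloor$ nonoverlapping intervals of length $|h|$. On each of them, independently, the increment of $\tilde W$ exceeds $|h|^{1/2}(\Lambda^{1/2}-1)$ in modulus with probability at least
$$C^{-1}\Lambda^{-1/2}d^{-1/2}\exp(\Lambda^{1/2})\ge\Lambda/m.$$
So, outside a further event of probability $1/d$, at least one increment does so. Since $|h|^{1/2}\le\varepsilon(d)$, we obtain
$$\sup_{t\in I}|Z(t)-Z(t-h)|\ge(|h|\Lambda)^{1/2}-C\varepsilon(d).$$

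With high probability this holds in all cells of $J$. As $\delta\le D(t)(\log D(t))^{-2}$ on $J$, (2.7) now gives (2.3) on $J$. Finally, sum over the ranges as in the preceding proof. ∎

## 3. An integral test for pairs of weight functions

Let $w_1,w_2$ be functions on a half-line $[t_*,\infty)$, where $t_*\ge3$. Put
$$w=w_1+w_2,\qquad\varphi(t)=\frac{w(t)^2}{t^{1/2}\log t},\qquad I(\varphi)=\int^\infty\varphi(t)e^{-\varphi(t)^2/2}\,\frac{dt}t .$$
We assume the following.

(W.1) Each $w_i$ is nondecreasing, each $w_i(t)/t$ is nonincreasing, and $\varphi$ is nondecreasing.

(W.2) $w_i(t)\ge a\log t$ for $i=1,2$, with $a$ as in Theorem 2.1.

(W.3) At least one of $w_1/w_2$ and $w_2/w_1$ is bounded.

For $d\ge t_*$, let $\mathcal A_n(d)$ be the event that
$$n^{1/2}|\alpha_n(s)-B_n(s)|\le w_1(D)\quad\text{and}\quad n^{1/2}|u_n(s)-B_n(s)|\le w_2(D)\quad\text{whenever }D\ge d.$$

**THEOREM 3.1.** *Assume* (W.1)–(W.3).

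(i) *If $I(\varphi)<\infty$, the sample and Brownian bridges $B_n$ can be constructed so that*
$$\lim_{d\to\infty}\inf_nP(\mathcal A_n(d))=1.$$

(ii) *If $I(\varphi)=\infty$, then for every construction and every fixed $d$,*
$$\lim_{n\to\infty}P(\mathcal A_n(d))=0.$$

We use the Erdős–Feller–Kolmogorov–Petrovski test in the following form [see, e.g., Révész (1990)].

FACT. *Let $W$ be a Wiener process, and let $\psi$ be positive, continuous and nondecreasing on a half-line. The probability that $|W(v)|\le v^{1/2}\psi(v)$ for all large $v$ is one if $I(\psi)<\infty$, and zero otherwise.*

Put $\beta_n(s)=|\alpha_n(s)|/(s(1-s))^{1/2}$, so that
$$\kappa_n(s)=D^{1/4}(\beta_n(s)\log D)^{1/2}.$$
Apply (2.1) with $\theta\equiv0$ and the usual time change of a Brownian bridge. On that space there is, for each $n$, a Wiener process $W$ such that, with probability at least $1-p(d)$,
$$\big|\beta_n(s)-v^{-1/2}|W(v)|\big|\le aD^{-1/2}\log D\quad\text{whenever }D\ge d,\qquad v=\frac{ns}{1-s}.\tag{3.1}$$
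For $s\le\frac12$ we have $D\le v\le4D$, and the case $s\ge\frac12$ is symmetric. The distribution of $\beta_n$ is the same on every space, so (3.1) may be used for any statement about $\beta_n$ alone.

PROOF OF THEOREM 3.1. By (W.1), $\varphi$ is continuous.

(i) Let
$$\varphi_*(t)=\min\{\varphi(t),2(\log\log t)^{1/2}\},\qquad\psi(v)=\varphi_*(v/4)-1/\varphi_*(v/4).$$
Then $I(\varphi_*)<\infty$ and $\varphi_*(t)\to\infty$. Also $I(\psi)<\infty$, since $\psi(v)^2\ge\varphi_*(v/4)^2-2$.

By the Fact and (3.1), with probability tending to one as $d\to\infty$, uniformly in $n$,
$$\beta_n(s)\le\varphi_*(D)-\frac1{2\varphi_*(D)}\quad\text{whenever }D\ge d.$$
On this event
$$w(D)-\kappa_n(s)\ge\tfrac14D^{1/4}(\log D)^{1/2}\varphi_*(D)^{-3/2}.$$
Hence, for any fixed $K$ and all sufficiently large $d$,
$$\kappa_n(s)+K\varepsilon(D)\le w(D)\quad\text{whenever }D\ge d.\tag{3.2}$$

Suppose that $w_1/w_2$ is bounded, so that $w_2/w\ge\eta$ for some $\eta\in(0,1)$. In the other case, interchange the indices and use the second construction. Define
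$$\theta(t)=\frac{w_1(t)-a\log t}{w(t)}\quad(t\ge t_*),\qquad\theta(t)=\theta(t_*)\quad(t<t_*).$$
The logarithms of $w_1(t)$, $w(t)$ and $\log t$ are nondecreasing and 1-Lipschitz as functions of $\log t$. The ratios $w_1(t)/w(t)$ and $(a\log t)/w(t)$ are at most one, so they too are 1-Lipschitz in $\log t$. Thus $\theta\in\Theta$.

Apply Theorem 2.1 with this $\theta$, and (3.2) with $K=2a/\eta$. The right-hand side of (2.1) is at most $\theta w+a\log D=w_1$. For large $d$, the right-hand side of (2.2) is at most
$$\frac{w_2}w\kappa_n+a\log D+a\varepsilon(D)\le\frac{w_2}w\{\kappa_n+K\varepsilon(D)\}\le w_2 .$$

(ii) The events $\mathcal A_n(d)$ increase with $d$. It therefore suffices to show that $\limsup_nP(\mathcal A_n(d))\to0$ as $d\to\infty$.

On $\mathcal A_n(d)$ we have $n^{1/2}|\alpha_n-u_n|\le w(D)$ whenever $D\ge d$. In (2.3), $ns'(1-s')$ differs from $D$ by at most $D(\log D)^{-2}$. Theorem 2.2 and (W.1) therefore show that on $\mathcal A_n(d)$, apart from an event of probability $p(2d)$,
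$$\beta_n(s)^{1/2}\le\big(1+(\log D)^{-2}\big)\varphi(D)^{1/2}+a(\log D)^{-1/10}\quad\text{whenever }D\ge2d.$$
By (3.1) and the law of the iterated logarithm, also $\beta_n(s)\le2(\log\log D)^{1/2}$ for $D\ge2d$. This fails with a probability that tends to zero as $d\to\infty$, uniformly in $n$.

Now put
$$\varphi_*=\min\{\max(\varphi,1),2(\log\log t)^{1/2}\},\qquad\psi=\varphi_*+1/\varphi_*.$$
For large $d$, the last two bounds imply
$$\beta_n(s)\le\varphi_*(D)+\frac1{2\varphi_*(D)}\quad\text{whenever }D\ge2d.$$
The function $\psi$ is nondecreasing for large $t$. Since $xe^{-x^2/2}$ decreases on $[1,\infty)$, we have $I(\varphi_*)=\infty$. Since $\psi^2\le\varphi_*^2+3$, also $I(\psi)=\infty$.

Using (3.1) once more, we get
$$P(\mathcal A_n(d))\le P\{|W(v)|\le v^{1/2}\psi(v)\text{ for }8d\le v\le n\}+o(1),$$
where $o(1)\to0$ as $d\to\infty$, uniformly in $n$. By the Fact, the probability on the right tends to zero as $n\to\infty$. ∎

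REMARK 3.1. For example, let $0<\theta<1$, $w_1=\theta w$ and $w_2=(1-\theta)w$, where
$$w(t)=t^{1/4}(\log t)^{1/2}(2\log\log t+\gamma\log\log\log t)^{1/4}.$$
Simultaneous approximation in the sense of (i) is possible if and only if $\gamma>3$. Condition (W.3) is used only in (i). It excludes only pairs whose ratio has both $0$ and $\infty$ as limit points.

## 4. Applications

### 4.1. The boundary exponent $\nu=1/4$

Put $r_n=(\log n)^{1/2}(2\log\log n)^{1/4}$.

**THEOREM 4.1.** *Let $\theta\in[0,1]$ be constant and $\lambda>0$. For the first construction of Theorem 2.1,*
$$\|\alpha_n-B_n\|_{n,1/4}/r_n\to_P\theta,\qquad\|u_n-B_n\|_{n,1/4}/r_n\to_P1-\theta.$$
*For every construction, the sum of these two ratios is at least $1-o_P(1)$.*

PROOF. The process $e^{-x/2}W(e^x)$ is a stationary Ornstein–Uhlenbeck process. The maximum of its modulus over an interval of length $T\to\infty$ is $(1+o_P(1))(2\log T)^{1/2}$ [Darling and Erdős (1956)]. For fixed $d$ and $0<\gamma<1$, the sets $\{D\ge d\}$ and $\{D\ge n^\gamma\}$ correspond in (3.1) to intervals in $\log v$ whose lengths are of order $\log n$. It follows that
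$$\sup_{D\ge n^\gamma}\frac{\kappa_n(s)}{D^{1/4}}\ge(\gamma^{1/2}-o_P(1))r_n.$$
It also follows that, outside an event of probability $p(d)$,
$$\sup_{D\ge d}\frac{\kappa_n(s)}{D^{1/4}}\le(1+o_P(1))r_n.$$

Apply Theorem 2.2 to the first bound and let $\gamma\uparrow1$. This gives
$$\|\alpha_n-u_n\|_{n,1/4}\ge(1-o_P(1))r_n,$$
and the last assertion follows from the triangle inequality.

For fixed $d$, the set $\{D<d\}$ contributes $O_P(1)$ to both norms. Indeed, $n^{1/2}(|\alpha_n|+|u_n|+|B_n|)$ is uniformly $O_P(1)$ there, and $D\ge\lambda/2$. Apply Theorem 2.1 on $\{D\ge d\}$ and let $d\to\infty$. The two ratios are then at most $\theta+o_P(1)$ and $1-\theta+o_P(1)$, respectively. The lower bound on their sum forces both limits. ∎

### 4.2. Almost sure constants

Put $e_n=n^{-1/4}(\log n)^{2/5}$.

**THEOREM 4.2.** *For every $\theta\in[0,1]$, the sample and Brownian bridges $B_n$ can be constructed so that, almost surely,*
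$$\|\alpha_n-B_n\|=\theta\|\alpha_n-u_n\|+O(e_n),\qquad\|u_n-B_n\|=(1-\theta)\|\alpha_n-u_n\|+O(e_n).\tag{4.1}$$
*In particular, $\theta=\frac12$ gives (0.5), and no construction gives a smaller constant there.*

PROOF. By the triangle inequality, it suffices to prove the two upper bounds in (4.1).

Apply Theorems 2.1 and 2.2 with $d=n^{1/3}$. On $\{D<n^{1/3}\}$, (0.1), (0.3) and (1.1) bound each of $|\alpha_n|$, $|u_n|$ and $|B_n|$ by $n^{-1/4}$, with an exceptional probability of the same form. Thus for each large $n$ there is a coupling such that
$$\|\alpha_n-B_n\|\le\theta\|\alpha_n-u_n\|+Ce_n,\qquad\|u_n-B_n\|\le(1-\theta)\|\alpha_n-u_n\|+Ce_n\tag{4.2}$$
outside an event of probability $C\exp(-(\log n)^{1/10}/C)$. These probabilities are summable along $n_k=\lfloor\exp(k^{1/4})\rfloor$.

For large $k$ and $n_k\le n<n_{k+1}$, write $m=n_k$ and $L=\log n$. Then $n-m\le CnL^{-3}$.

Construct a Brownian bridge $\tilde B_k$ from $U_1,\dots,U_m$ and an auxiliary variable, with the joint law used in (4.2) for sample size $m$. Construct a Brownian bridge $\hat B_n$ from $U_{m+1},\dots,U_n$ and another auxiliary variable, so that (0.3) holds for these $n-m$ observations. All auxiliary variables are independent of each other and of the sample. Then
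$$B_n=n^{-1/2}\{m^{1/2}\tilde B_k+(n-m)^{1/2}\hat B_n\}$$
is a Brownian bridge. When $n=m$, the second term is absent.

Put $E_n=n^{1/2}\alpha_n$ and $R_n=n^{1/2}(\alpha_n-u_n)$. By the Borel–Cantelli lemma, almost surely (4.2) holds for $(\alpha_m,u_m,\tilde B_k)$ for all large $k$. By the same lemma and (0.3), almost surely and uniformly in $s$,
$$n^{1/2}(\alpha_n-B_n)=m^{1/2}(\alpha_m-\tilde B_k)+O(L),$$
$$n^{1/2}(u_n-B_n)=m^{1/2}(u_m-\tilde B_k)+R_m-R_n+O(L).$$
It remains to show that
$$\|R_n-R_m\|=O(n^{1/4})\quad\text{a.s.}\tag{4.3}$$

Apply Bernstein's inequality on the grid $\{i/n\}$, and use monotonicity between grid points. By the Borel–Cantelli lemma, almost surely, for all large $n$, for $l\in\{0,m\}$ and for all $s,s'$,
$$|(E_n-E_l)(s)-(E_n-E_l)(s')|\le C\{(n-l)|s-s'|L\}^{1/2}+CL,\tag{4.4}$$
where $E_0=0$. Since $n^{1/2}u_n(s)=E_n(U_n(s))+O(1)$, we also have
$$R_n(s)=E_n(s)-E_n(U_n(s))+O(1).\tag{4.5}$$

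From (4.4) and (4.5) we obtain, in turn,
$$\|E_n\|=O((nL)^{1/2}),\qquad\sup_s|U_n(s)-s|=O((L/n)^{1/2}),\qquad\|R_n\|=O(n^{1/4}L^{3/4}).$$
Also $\|E_n-E_m\|=O(n^{1/2}/L)$ by (4.4). Because $s-U_n(s)=(E_n(s)-R_n(s))/n$, it follows that
$$\sup_s|U_n(s)-U_m(s)|=O(n^{-1/2}/L).$$

Finally, by (4.5),
$$R_n(s)-R_m(s)=\{(E_n-E_m)(s)-(E_n-E_m)(U_n(s))\}+\{E_m(U_m(s))-E_m(U_n(s))\}+O(1).$$
By (4.4), the first term in braces is $O(n^{1/4}L^{-3/4})$ and the second is $O(n^{1/4})$. This proves (4.3), and with it (4.1).

The last assertion follows from (0.4), since $e_n=o(\ell_n)$, and since in every construction the larger of the two errors is at least $\frac12\|\alpha_n-u_n\|$. ∎
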